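\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}

\title{Variable Selection Consistency of the Arbitrary Rectangle-range
Generalized Elastic Net via Ridge Regression on the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the variable selection consistency of ARGEN, the
arbitrary rectangle-range generalized elastic net of Ding, Peng, Song and Chen.
After a deterministic shift, the objective is a ridge regression of pure noise
plus a penalty that vanishes on the correct selections. One expansion of a square
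then yields the minimizer and its uniqueness, and two elementary tail bounds
finish the proof. The original theorem is false as printed, so we prove it with
corrected hypotheses and show by examples that no correction can be omitted. The
same expansion gives a necessary and sufficient condition for consistency in
fixed dimension, apart from degenerate ties.
\end{abstract}

\textbf{MSC2020 subject classifications:} Primary 62J07; secondary 62F12

\section{Introduction}

A sparse regression method is judged in part by whether it finds the right
variables. For the lasso \cite{tib}, this is governed by the irrepresentable
condition \cite{fuchs,zhao,wain}. Similar conditions are known for the elastic
net \cite{zou,jia} and for the nonnegative versions of both methods
\cite{wunl,wunen}. Ding et al.\ \cite{ding} went further and introduced ARGEN,
which has a weighted $l_1$ penalty, a general quadratic penalty, and a prescribed
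interval for every coefficient; see also \cite{angus}. Their main theorem
\cite[Theorem 2.3]{ding} asserts that, with probability tending to one, ARGEN
recovers all the signs and all the coefficients that lie at an end of their
interval.

The proof in \cite{ding} follows the standard route, which is also the simplest
earlier one we know. It writes the Karush--Kuhn--Tucker (KKT) system in six
blocks, with a subgradient and two vectors of multipliers, solves it, and bounds
seven events by a Gaussian maximal inequality. To be complete, that route also
needs a uniqueness argument and a proof of the variance bound that \cite{ding}
asserts for the zero and boundary coordinates. General theories of model recovery
are developed in \cite{vaiter,hejny}. Their consistency theorems use
subdifferential geometry, a finite-valued penalty and a nondegenerate limiting
Gram matrix, so they do not apply here as stated.

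Our proof rests on the identity
\[
\text{ARGEN objective}=\text{ridge objective for the noise}
+\text{deterministic penalty}+\text{constant}.
\]
The penalty is zero on the correct selections. The irrepresentable condition says
exactly that it grows linearly when a zero or boundary coefficient is moved. One
inequality therefore treats all seven groups and gives uniqueness as well. The
variance bound comes from the fact that a ridge residual is no longer than its
response. We use no KKT theorem, multiplier or maximal inequality.

Several ingredients are borrowed. Our candidate minimizer is the restricted
solution used in \cite{fuchs,zhao,wain,ding}, and the event on which it succeeds
corresponds to their sign and dual feasibility conditions. The penalty is a
Bregman distance, a tool brought to regularization theory by Burger and Osher
\cite{burger}; its linear growth off the support is used for $l_1$ error bounds
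by Grasmair et al.\ \cite{grasmair}. Comparison with the noiseless solution
appears in van de Geer \cite{geer}, and converses based on the symmetry of the
noise appear in \cite{zhao,wain}. This paper contributes the following.
\begin{enumerate}
\item A short, self-contained proof of the selection consistency of ARGEN, with
uniqueness and a finite-sample bound (Theorem \ref{thm:main}).
\item Counterexamples to the statement printed in \cite{ding}, one for each
correction that we make (Section \ref{sec:examples}).
\item Upper and lower bounds on the error probability that differ by a factor
$2p$ and need neither the printed nor the corrected conditions (Theorem
\ref{thm:exact}).
\end{enumerate}

A prime denotes transposition, $M_i$ is the $i$-th column of a matrix $M$, and
$\Lambda_{\min}$ is the least eigenvalue. For index sets $A,B$, we write $v_A$
for a subvector, $M_A$ for a set of columns and $M_{AB}$ for a block. The extreme
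entries of $v$ are $\min v$ and $\max v$, and $\Phi$ is the standard normal
distribution function. A number with the prefix D, such as (D2.9), refers to the
arXiv version of \cite{ding}, the only version we discuss.

The data follow the linear model
\[
Y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),
\]
with a deterministic $n\times p$ matrix $X$ and a fixed $\sigma>0$. Everything
except $\sigma$ may depend on $n$.

Section \ref{sec:argen} states the results and compares their hypotheses with the
printed ones. Section \ref{sec:examples} contains the counterexamples, and
Section \ref{sec:conclusion} concludes. The whole proof of the main theorem is
Appendix \ref{app:main}; the two-sided bound is proved in Appendix
\ref{app:exact}.

\section{The ARGEN}
\label{sec:argen}

\subsection{Definition}

Let $\mathcal I\subset\mathbb R^p$ be the product of the intervals $[s_i,t_i]$,
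where $-\infty\le s_i<t_i\le+\infty$, and let $\beta^*\in\mathcal I$. A
\emph{tuning} is a deterministic choice of $\lambda_n^{(1)},\lambda_n^{(2)}\ge0$,
nonnegative weights $\mathrm w_n$ and a positive semi-definite matrix $\Sigma_n$.
We abbreviate
\[
\lambda=\lambda_n^{(1)},\qquad w=\mathrm w_n,\qquad
\Gamma=\lambda_n^{(2)}\Sigma_n,\qquad H=X'X+\Gamma .
\]
An ARGEN estimator $\widehat\beta$ is a minimizer over $\mathcal I$ of
\begin{equation}
F(\beta)=\|Y-X\beta\|_2^2+\lambda\sum_{i=1}^pw_i|\beta_i|+\beta'\Gamma\beta .
\end{equation}

\subsection{Variable Selection Consistency}

Following \cite{ding}, sort the indexes into seven groups. If
$s_i<\beta_i^*<t_i$, then $i$ belongs to $S_{(1-)}$, $S_{(1+)}$ or $S_{(6)}$
according as $\beta_i^*$ is negative, positive or zero. The groups $S_{(2)}$,
$S_{(3)}$, $S_{(4)}$, $S_{(5)}$ correspond to $\beta_i^*=s_i\ne0$,
$\beta_i^*=t_i\ne0$, $\beta_i^*=s_i=0$, $\beta_i^*=t_i=0$. The same rule applied
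to $\widehat\beta$ defines $\widehat S_{(j)}$.

Put $A=S_{(1-)}\cup S_{(1+)}$ and let $B$ be its complement. Terms and conditions
that refer to an empty $A$ or $B$ are to be omitted. Let $(\bar s_i,\bar t_i)$ be
the interval $(s_i,t_i\wedge0)$ for $i\in S_{(1-)}$ and $(s_i\vee0,t_i)$ for
$i\in S_{(1+)}$. Since the groups partition the indexes,
$\widehat S_{(j)}=S_{(j)}$ holds for every nonempty $S_{(j)}$ exactly when
$\widehat\beta$ lies in
\[
\mathcal G=\{\beta:\ \beta_B=\beta_B^*,\ \
\bar s_i<\beta_i<\bar t_i\ \text{for all } i\in A\}\subset\mathcal I .
\]
There are only seven groups, so Definition D2.1 is equivalent to the following.

\begin{definition}
A sequence of tunings is selection consistent if
$\mathbb P(\widehat\beta\in\mathcal G)\to1$. ARGEN has variable selection
consistency if such a sequence exists.
\end{definition}

We assume that $\lambda>0$ and that $H_{AA}$ is invertible, as is needed to write
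down the conditions of \cite{ding}. With
$\theta=(w_i\sign\beta_i^*)_{i\in A}$, set
\begin{equation}
\rho=H_{AA}^{-1}X_A'X_A\beta_A^*,\qquad
c=H_{AA}^{-1}\Big(\frac\lambda2\theta+\Gamma_{AB}\beta_B^*\Big),\qquad
\tau=\frac{\sigma\sqrt{\trace(X_A'X_A)}}{\Lambda_{\min}(H_{AA})}.
\end{equation}
The vector $c$ is the $C_n/n$ of (D2.4). Define $b,z\in\mathbb R^p$ by
\begin{equation}
\label{bz}
b_A=\rho-c,\qquad b_B=\beta_B^*,\qquad z=\frac2\lambda\,(X'X\beta^*-Hb).
\end{equation}
Substituting $b$ gives
\[
z_A=\theta,\qquad
z_B=H_{BA}H_{AA}^{-1}\Big(\theta+\frac2\lambda(\Gamma\beta^*)_A\Big)
-\frac2\lambda(\Gamma\beta^*)_B ,
\]
so $z_B$ is the left-hand side of the irrepresentable condition (D2.11).

We attach a \emph{margin} $m_i$ to each index. For $i\in A$, let
$m_i=\min\{\bar t_i-b_i,\,b_i-\bar s_i\}$. For $i\in B$, let $m_i$ be the least
directional derivative of $x\mapsto w_i|x|-z_ix$ at $\beta_i^*$, among the
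directions $\pm1$ that point into $[s_i,t_i]$. On $S_{(2)},\ldots,S_{(6)}$ this
equals, respectively,
\[
w_i\sign s_i-z_i,\qquad z_i-w_i\sign t_i,\qquad w_i-z_i,\qquad w_i+z_i,\qquad
w_i-|z_i| .
\]

\begin{definition}
The two-sided arbitrary rectangle-range elastic irrepresentable condition
(two-sided AREIC) holds if there is a constant $\eta>0$, independent of $n$, such
that $m_i\ge\eta$ for all $i\in B$.
\end{definition}

Finally, let $K$ be a solution of $\Gamma_{AA}K=\Gamma_{AB}$. One exists: if
$\Gamma=Z'Z$, then $Z_A'Z_A$ and $Z_A'$ have the same range. In the setting of
\cite{ding}, take $K=\Sigma_{n,AA}^{-1}\Sigma_{n,AB}$. Put
\[
W=X_B-X_AK,\qquad L=\max_{i\in B}\|W_i\|_2,\qquad
\rho^{(1)}=\max(\rho-\bar t\,),\qquad \rho^{(2)}=\min(\rho-\bar s).
\]
The remaining conditions are, as $n\to\infty$,
\begin{gather}
\label{conB}
\frac{\lambda}{\sqrt{n\log(2p)}}\to\infty,\qquad
\max_iX_i'X_i=\mathcal O(n),\qquad \max_{i\in B}\|K_i\|_1=\mathcal O(1),\\
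\label{conA}
\rho^{(1)}<0<\rho^{(2)}\ \text{eventually},\qquad
\frac{\tau+|\min c|}{\rho^{(1)}}\to0,\qquad
\frac{\tau+|\max c|}{\rho^{(2)}}\to0 .
\end{gather}
The main theorem now reads as follows; Appendix \ref{app:main} proves it.

\begin{theorem}
\label{thm:main}
Assume the two-sided AREIC, and let $E$ be the event that $F$ has a unique
minimizer over $\mathcal I$ and that it lies in $\mathcal G$. For every $n$ such
that $\delta:=\min_{i\in A}m_i>0$,
\begin{equation}
\label{bound}
1-\mathbb P(E)\le\frac{\tau^2}{\delta^2}
+2p\exp\Big(-\frac{\lambda^2\eta^2}{8\sigma^2L^2}\Big),
\end{equation}
where the last term is $0$ if $L=0$. Under (\ref{conB}) and (\ref{conA}) we have
$\mathbb P(E)\to1$. In particular, ARGEN has variable selection consistency.
\end{theorem}

We compare this with Theorem D2.3, whose hypotheses are (D2.5)--(D2.11). Suppose
first that $p$ is fixed. Then (\ref{conB}) follows from (D2.6)--(D2.8), which say
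that $\lambda/\sqrt n\to\infty$, $\max_iX_i'X_i=o(n)$ and $K=\mathcal O(1)$.
Unlike those conditions, it allows standardized columns and a singular
$\Sigma_{n,AA}$. Condition (D2.5), that $q>1$ and $p-q>1$ for the sparsity level
$q$, is not needed. There are three corrections.
\begin{description}
\item[(a)] In place of $\tau$, conditions (D2.9)--(D2.10) have
$8\sqrt{\#A\,\log\#S_{(j)}}\;\tau/\sqrt n$ for $j\in\{1-,1+\}$. The factor
$1/\sqrt n$ comes from a variance in \cite[Appendix A]{ding} that is computed
with $X_A'X_A/n$ in place of $X_A'X_A$, and it must be removed. We also remove
the leading factor, which only weakens the hypothesis as soon as one of the two
groups has two elements.
\item[(b)] In (D2.4), $\rho^{(1)}$ and $\rho^{(2)}$ are defined with $t,s$ rather
than $\bar t,\bar s$, and their signs are not prescribed. The proof in
\cite{ding} does use $\bar t,\bar s$, and takes the signs in (\ref{conA}) for
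granted.
\item[(c)] Condition (D2.11) agrees with ours on $S_{(2)},\ldots,S_{(5)}$, but on
$S_{(6)}$ it asks only that $z_i\le w_i-\eta$. The corresponding event in Lemma
A.1 of \cite{ding} is two-sided.
\end{description}
If $p$ grows, $\lambda/\sqrt n\to\infty$ is no longer enough. The logarithm in
(\ref{conB}) corresponds to the one in the last estimate of
\cite[Appendix A]{ding}.

\subsection{A Necessary and Sufficient Condition}

The next result, proved in Appendix \ref{app:exact}, also decides the cases that
satisfy the printed hypotheses but not the corrected ones. Define a centered
Gaussian vector $\xi\in\mathbb R^p$ by
\begin{equation}
\label{xi}
\xi_A=H_{AA}^{-1}X_A'\epsilon,\qquad r=\epsilon-X_A\xi_A,\qquad
\xi_B=\frac2\lambda W'r .
\end{equation}
Thus $\xi_A$ and $r$ are the coefficients and the residual of the ridge
regression of the noise on $X_A$. Let $\sigma_i$ be the standard deviation of
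$\xi_i$.

\begin{theorem}
\label{thm:exact}
Suppose that no index has $m_i=\sigma_i=0$. Let $\gamma=\min_im_i/\sigma_i$,
where $m/0=\pm\infty$ according to the sign of $m$. Then every ARGEN estimator
satisfies
\[
\Phi(-\gamma)\le\mathbb P(\widehat\beta\notin\mathcal G)\le2p\,\Phi(-\gamma).
\]
Hence, for bounded $p$, a sequence of such tunings is selection consistent if and
only if $\gamma\to+\infty$.
\end{theorem}

\section{Counterexamples}
\label{sec:examples}

Each example satisfies all of (D2.5)--(D2.11) and misses just one of our
corrections. Unless stated otherwise,
\[
\sigma=1,\quad p=6,\quad \beta^*=(1,1,-1,-1,0,0)',\quad \mathcal I=[-2,2]^p,\quad
\Sigma_n=I,\quad \lambda=n^{2/3},\quad w_i=1 .
\]
We specify only $X'X$, since any positive definite Gram matrix is realized by
centered columns when $n>p$. Conditions (D2.5)--(D2.8) are immediate in every
case, with $q=4$ and $K=0$. Conditions (D2.9)--(D2.10) hold because $\tau$ is
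bounded, $c\to0$, and the printed $\rho^{(1)},\rho^{(2)}$ have nonzero limits.
As $X$ has full column rank, all $\sigma_i$ are positive. By Theorem
\ref{thm:exact}, one negative margin therefore forces an error probability of at
least $1/2$.

Example 1 concerns (a). Let $X'X=I$, $\lambda_n^{(2)}=0$ and $w=(0,0,0,0,1,1)'$.
Then $\rho=\beta_A^*$, $c=0$, $z_B=0$ and $\tau=2$. For this design \emph{no}
sequence of tunings is selection consistent. Indeed, for any tuning $F$ is
strictly convex, and $\widehat\beta$ is an odd function of
$X'Y\sim\mathcal N(\beta^*,I)$. So the set $T$ of values of $X'Y$ for which
$\widehat\beta\in\mathcal G$ is disjoint from $-T$. With
$P_\pm=\mathcal N(\pm\beta^*,I)$, this gives $P_+(T)+P_-(T)\le1$. Also,
$P_+(T)-P_-(T)$ is at most the total variation distance
$2\Phi(\|\beta^*\|_2)-1$. Adding,
\[
\mathbb P(\widehat\beta\in\mathcal G)=P_+(T)\le\Phi(2)<0.98 .
\]
Thus Theorem D2.3 fails even if the tuning in its conclusion may differ from the
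one in its hypotheses.

Example 2 concerns the endpoints in (b). Let $X'X=I$ and $\lambda_n^{(2)}=n$.
Then $\rho=\beta_A^*/(n+1)$, $c=\lambda\rho/2$, $z_B=0$ and $\tau=2/(n+1)$. The
printed $\rho^{(1)},\rho^{(2)}$ tend to $-2$ and $2$. Yet
$m_1\le b_1=(1-\lambda/2)/(n+1)<0$.

Example 3 concerns the signs in (b). In Example 2, change the first two intervals
to $[1/2,2]$ and the next two to $[-2,-1/2]$. The two definitions of
$\rho^{(1)},\rho^{(2)}$ now agree, with limits $1/2$ and $-1/2$. Again $m_1<0$.

Example 4 concerns (c). Let $\lambda_n^{(2)}=0$ and $X'X=n^{5/6}G$, where $G$ has
unit diagonal, $G_{i5}=G_{5i}=-\beta_i^*/3$ for $i\le4$, and zeros elsewhere. It
is positive definite because $4/9<1$. Then $\rho=\beta_A^*$,
$c=n^{-1/6}\beta_A^*/2$, $\tau=2n^{-5/12}$ and $z_B=(-4/3,0)'$. So (D2.11) holds
with $\eta=1$, while $m_5=-1/3$.

Example 5 concerns growing $p$. Let $p=n-1$, extend $\beta^*$ by zeros, and put
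$\ell=\log\log n$, $X'X=(n/\ell)I$, $\lambda=\sqrt{n\ell}$ and
$\lambda_n^{(2)}=0$. Then $\rho=\beta_A^*$, $z_B=0$, and $c,\tau\to0$. The
objective separates, and for $i\ge5$ we have $\widehat\beta_i=0$ exactly when
$|X_i'\epsilon|\le\lambda/2$. These events are independent, so
$\mathbb P(\widehat\beta\in\mathcal G)\le(1-2\Phi(-\ell/2))^{n-5}\to0$.

\section{Conclusion and Future Perspectives}
\label{sec:conclusion}

ARGEN selects correctly whenever a ridge regression of the noise stays within $p$
deterministic margins. This proves the corrected theorem of \cite{ding}, and it
determines the error probability up to a factor $2p$. Normality is used only once
in Appendix \ref{app:main}. For bounded $p$, Chebyshev's inequality can replace
that step, so the consistency statement of Theorem \ref{thm:main} holds for any
centered, uncorrelated errors of variance $\sigma^2$.

We have not examined the other theorems of \cite{ding}. A natural next case is
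that of weights estimated from the data: Lemma \ref{lem} still applies, but the
margins become random.

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We start with a deterministic statement. Recall $\xi$ and $r$ from (\ref{xi}),
and define $a\in\mathbb R^p$ by $a_A=\xi_A$, $a_B=0$. Then $a$ is the unique
minimizer of
\[
R(u)=\|\epsilon-Xu\|_2^2+u'\Gamma u
\]
subject to $u_B=0$, and its normal equations are $X_A'r=\Gamma_{AA}\xi_A$.

\begin{lemma}
\label{lem}
If $|\xi_i|<m_i$ for all $i$, then $\widetilde\beta:=b+a$ lies in $\mathcal G$
and is the only minimizer of $F$ over $\mathcal I$.
\end{lemma}

\begin{proof}
The hypothesis for $i\in A$ gives $\widetilde\beta\in\mathcal G$. Let
\[
D(\beta)=\sum_{i=1}^p\big(w_i|\beta_i|-w_i|\beta_i^*|-z_i(\beta_i-\beta_i^*)\big).
\]
For $i\in A$ the summand is $w_i(|\beta_i|-\beta_i\sign\beta_i^*)$, because
$z_A=\theta$. For $i\in B$ it is at least $m_i|\beta_i-\beta_i^*|$ on
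$[s_i,t_i]$, by convexity. Hence
\begin{equation}
\label{D}
D=0\ \text{ on }\mathcal G,\qquad
D(\beta)\ge\sum_{i\in B}m_i|\beta_i-\beta_i^*|\ \text{ on }\mathcal I .
\end{equation}
Write $Y-X(b+u)=(\epsilon-Xu)+X(\beta^*-b)$ and expand the two quadratic terms of
$F(b+u)$. The cross terms that involve $u$ add up to
$2u'(Hb-X'X\beta^*)=-\lambda z'u$, by (\ref{bz}). Therefore
\begin{equation}
\label{split}
F(b+u)=R(u)+\lambda D(b+u)+\text{a term independent of }u .
\end{equation}
Next, $R(a+h)-R(a)=h'Hh-2h'(X'r-\Gamma a)$. By the normal equations,
$X'r-\Gamma a$ vanishes on $A$, and on $B$ it equals
\[
X_B'r-K'\Gamma_{AA}\xi_A=X_B'r-K'X_A'r=W'r=\lambda\xi_B/2 .
\]
Since $D(\widetilde\beta)=0$, we obtain
\begin{equation}
\label{key}
F(\widetilde\beta+h)-F(\widetilde\beta)
=h'Hh+\lambda\big(D(\widetilde\beta+h)-\xi_B'h_B\big).
\end{equation}
For $\widetilde\beta+h\in\mathcal I$, (\ref{D}) bounds this below by
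$h'Hh+\lambda\sum_{i\in B}(m_i-|\xi_i|)|h_i|$. Both terms are nonnegative. The
second is positive if $h_B\ne0$, and the first is positive if $h_B=0$ and
$h_A\ne0$.
\end{proof}

By the lemma, $E$ can fail only if $\|\xi_A\|_2\ge\delta$ or $|\xi_i|\ge\eta$ for
some $i\in B$. We have
\[
\mathbb E\|\xi_A\|_2^2\le
\frac{\mathbb E\|X_A'\epsilon\|_2^2}{\Lambda_{\min}(H_{AA})^2}=\tau^2 ,
\]
so the first event has probability at most $\tau^2/\delta^2$ by Markov's
inequality. The linear map $\epsilon\mapsto r$ has norm at most $1$, because
\[
\|r\|_2^2\le R(a)\le R(0)=\|\epsilon\|_2^2 .
\]
For $i\in B$, the centered Gaussian variable $\xi_i=2W_i'r/\lambda$ thus has
standard deviation at most $2\sigma L/\lambda$, and
$\mathbb P(|\xi_i|\ge\eta)\le2\exp(-\lambda^2\eta^2/(8\sigma^2L^2))$. A union
bound gives (\ref{bound}).

Under (\ref{conB}), $L\le\max_i\|X_i\|_2\,(1+\max_i\|K_i\|_1)=\mathcal O(\sqrt n)$,
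so the last term of (\ref{bound}) tends to $0$. Under (\ref{conA}), for large $n$
and all $i\in A$,
\[
\bar t_i-b_i\ge|\rho^{(1)}|-|\min c|\ge\tfrac12|\rho^{(1)}|,\qquad
b_i-\bar s_i\ge\rho^{(2)}-|\max c|\ge\tfrac12\rho^{(2)} .
\]
Hence $\delta>0$ for large $n$, and $\tau/\delta\to0$. Thus $\mathbb P(E)\to1$.
\qed

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

The upper bound is trivial if $\gamma\le0$. Otherwise Lemma \ref{lem} gives
\[
\mathbb P(\widehat\beta\notin\mathcal G)\le
\sum_{i=1}^p\mathbb P(|\xi_i|\ge m_i)\le2p\,\Phi(-\gamma).
\]

For the lower bound, fix $i$ with $m_i/\sigma_i=\gamma$ and choose a
deterministic sign $e$ as follows. If $i\in A$, let $e=1$ when
$m_i=\bar t_i-b_i$ and $e=-1$ otherwise. If $i\in B$, let $e$ be a direction that
attains $m_i$. We claim that $\widehat\beta\in\mathcal G$ implies
$e\xi_i\le m_i$.

Suppose that $\widehat\beta\in\mathcal G$. The set $\mathcal G$ is open in
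$\{\beta:\beta_B=\beta_B^*\}$, and $D$ vanishes on it. By (\ref{split}), which
holds unconditionally, $\widehat\beta-b$ is a local minimizer of the strictly
convex restriction of $R$ to $\{u:u_B=0\}$. Hence
$\widehat\beta=\widetilde\beta$. If $i\in A$, the claim follows from
$\bar s_i<b_i+\xi_i<\bar t_i$. If $i\in B$, we use (\ref{key}), whose derivation
needed only $\widetilde\beta\in\mathcal G$. Take $h_i=ex$ with $x>0$ small, and
all other entries of $h$ zero. Then $\widetilde\beta+h\in\mathcal I$, and
$D(\widetilde\beta+h)=m_ix$ because $D$ is piecewise linear. So
\[
0\le H_{ii}x^2+\lambda(m_i-e\xi_i)x .
\]
Dividing by $x$ and letting $x\downarrow0$ proves the claim. Consequently
$\mathbb P(\widehat\beta\notin\mathcal G)\ge\mathbb P(e\xi_i>m_i)=\Phi(-\gamma)$.
\qed

\begin{thebibliography}{99}

\bibitem{angus} J. E. Angus, Y. Ding and Q. Peng. BOAREN: improving
regularization in linear regression with an application to index tracking.
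\emph{Applied Finance Letters}, 11, 2022.

\bibitem{burger} M. Burger and S. Osher. Convergence rates of convex variational
regularization. \emph{Inverse Problems}, 20:1411--1421, 2004.

\bibitem{ding} Y. Ding, Q. Peng, Z. Song and H. Chen. Variable selection and
regularization via arbitrary rectangle-range generalized elastic net.
arXiv:2112.07785, 2021.

\bibitem{fuchs} J.-J. Fuchs. Recovery of exact sparse representations in the
presence of bounded noise. \emph{IEEE Trans. Inform. Theory}, 51:3601--3608,
2005.

\bibitem{grasmair} M. Grasmair, M. Haltmeier and O. Scherzer. Necessary and
sufficient conditions for linear convergence of $\ell^1$-regularization.
\emph{Comm. Pure Appl. Math.}, 64:161--182, 2011.

\bibitem{hejny} I. Hejn\'y, J. Wallin, M. Bogdan and M. Kos. Unveiling
low-dimensional patterns induced by convex non-differentiable regularizers.
arXiv:2405.07677, 2024.

\bibitem{jia} J. Jia and B. Yu. On model selection consistency of the elastic net
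when $p\gg n$. \emph{Statist. Sinica}, 20:595--611, 2010.

\bibitem{tib} R. Tibshirani. Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. B}, 58:267--288, 1996.

\bibitem{vaiter} S. Vaiter, G. Peyr\'e and J. Fadili. Model consistency of partly
smooth regularizers. arXiv:1405.1004, 2014.

\bibitem{geer} S. van de Geer. On tight bounds for the Lasso. arXiv:1804.00989,
2018.

\bibitem{wain} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\bibitem{wunen} L. Wu and Y. Yang. Nonnegative elastic net and application in
index tracking. \emph{Appl. Math. Comput.}, 227:541--552, 2014.

\bibitem{wunl} L. Wu, Y. Yang and H. Liu. Nonnegative-lasso and application in
index tracking. \emph{Comput. Statist. Data Anal.}, 70:116--126, 2014.

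\bibitem{zhao} P. Zhao and B. Yu. On model selection consistency of Lasso.
\emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.

\bibitem{zou} H. Zou and T. Hastie. Regularization and variable selection via the
elastic net. \emph{J. Roy. Statist. Soc. B}, 67:301--320, 2005.

\end{thebibliography}
\end{document}
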